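\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Beyond Permutations: All Positive Relative Position Encodings\\ for Linear Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

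\begin{document}
\maketitle

\begin{abstract}
Linear attention divides by a sum of inner products, so its query and key features are usually kept nonnegative.
\citet{Chen21} accordingly asked that a position encoding be relative, bounded and positive. That paper characterized the first property and met the other two with an example built from permutations.
We characterize all three, for positions in an arbitrary group and with no regularity assumption.
For sequences, the attainable kernels are exactly the finite sums $\sum_k r_k^t\bC_k(t)$ in which $r_k>0$ and the entries of $\bC_k$ are trigonometric polynomials that, on each residue class of some modulus, either vanish or have a positive infimum.
Thus aperiodic rotations are possible, while Jordan blocks and cancellation between decay rates are not. A causal mask adds nothing to this class.
We also show that the optimal number of features is exactly additive over decay rates, and that at length $L$ a polynomial factor or a negative coefficient costs at least $\log_2L-O(1)$ features in a bidirectional model. This bound is sharp up to a factor of two.
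\end{abstract}

\section{Introduction}

Linear attention \citep{Katharopoulos20,Choromanski21} replaces the softmax similarity of the Transformer \citep{Vaswani17} by an inner product of finite feature vectors. Its cost is linear in the sequence length because the attention matrix is never formed. A natural way to give it positional information is to multiply the query feature at position $i$ by a matrix $\bM_i$, and the key feature at position $j$ by a matrix $\bN_j$.

\citet{Chen21} listed three requirements for these matrices. The product $\bM_i^\top\bN_j$ should depend only on the offset, it should be bounded, and both factors should preserve nonnegativity, so that no cancellation occurs in the denominator of attention. Proposition~1 of that paper says that the first requirement holds exactly when
\begin{align}
\label{eq:chen}
\bM_i^\top\bN_j=(\bP^{-i\top}\bR)^\top(\bP^j\bQ)
\end{align}
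for some matrices $\bR,\bQ$ and an invertible $\bP$. The other two are then met by choosing a scaled permutation matrix for $\bP$, which gives PermuteFormer.

Later classifications (\S\ref{sec:related}) cover continuous and multi-dimensional positions, but they too allow features of both signs. They do not say which kernels survive the positivity requirement. This cannot be read off Equation~\ref{eq:chen}. Its derivation changes coordinates and loses all sign information, and the nonnegative factors $\bM_i,\bN_j$ need not themselves follow any group law. Nor is it enough that the kernel be positive: we will see that $(i-j)^2+1$, which has rank three, has no positive encoding of finite width.

In this paper we solve the problem with positivity included. We show that a relative and positive encoding can always be rewritten as in Equation~\ref{eq:chen} with \emph{both factors nonnegative at every position} and with $\bP$ a \emph{direct sum of scaled orthogonal matrices}. We also give an equivalent condition on the kernel alone. The result holds on every group, with a finite-index subgroup entering the statement in the noncommutative case.

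The proof starts from a polyhedral cone lying between two shift-invariant cones. Shifting the middle cone and passing to a limit gives another middle cone, and suitable limits have generators that each grow at a single exact exponential rate. These generators still span the whole space, which forces the decomposition.

\paragraph{Contributions}
\begin{itemize}
\item We give a necessary and sufficient condition, and a normal form, for positive relative encodings on an arbitrary group (Proposition~\ref{prop:main}).
\item We show that unidirectional models have the same kernels at the same optimal width, even if the encoding is redesigned for each sequence length (Proposition~\ref{prop:causal}).
\item We prove that different decay rates cannot share features (Proposition~\ref{prop:additive}), and we prove logarithmic and linear lower bounds at finite length (Proposition~\ref{prop:length}).
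\item We deduce that a positive encoding that is relative with respect to rigid motions cannot see translations at all (Corollary~\ref{cor:rigid}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Efficient Transformers}
Nonnegative feature maps go back to \citet{Katharopoulos20} and \citet{Choromanski21}. Following \citet{Chen21}, we call models of this kind Performers. \citet{Qin22} keep features nonnegative under a cosine reweighting, but their kernel changes with the maximal length. \citet{Opazo26} proves feature lower bounds for nonnegative kernel attention on a content comparison task. Our bounds concern position.

\paragraph{Relative Position Encoding}
Without positivity, Equation~\ref{eq:chen} is a matrix form of the classical solution of the Levi-Civita functional equation, which is known on all groups \citep{Stetkaer13}. RoPE \citep{Su21} takes $\bP$ to be a rotation. When queries and keys are transformed by the same matrices, normalized at offset zero, \citet{Qin23} show that the encoding is unitary, and \citet{Schenck25} classify the differentiable solutions on $\R^d$. \citet{Zhang25} include unipotent actions. \citet{Puranik26} organizes continuous encodings as one-parameter matrix groups, and \citet{Zhang26} develops the case of complex Jordan blocks. \citet{Miyato24} use representations of rigid motions. To our knowledge, no earlier work determines which of these kernels admit nonnegative features.

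\paragraph{Nonnegative Factorization}
Our question is when an infinite group-invariant matrix has finite nonnegative rank. Particular kernels are well understood. The $L\times L$ matrix $(i-j)^2$ has nonnegative rank $\Theta(\log L)$ \citep{Beasley09,Hrubes12}, and \citet{Drnovsek26} treat $1+\cos(s-t)$ in their study of positive operators. The passage from factorizations to nested polyhedra, and the counting of zero patterns, come from this literature \citep{Yannakakis91,Gillis12}. Positive realization theory \citep{Hof97,Benvenuti04} asks for a nonnegative state matrix and is governed by polyhedral cones that are themselves invariant. Our middle cone need not be invariant, and the answers differ (\S\ref{sec:examples}).

We also use three classical devices: normalized limits of linear maps, as in \citet{Furstenberg76}; Burnside's trace argument; and positive quadrature, as in \citet{Tchakaloff57}.

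\section{Methods}

We first fix the setting and state the classification. We then turn to unidirectional models, the number of features, and higher-dimensional positions. Everything concerns one attention head.

\subsection{Performer and Position Encoding}

Let positions range over a group $G$, on which no topology is assumed. Sequences correspond to $G=\Z$ and images to $G=\Z^2$. An \textbf{encoding} of \textbf{width} $l$ consists of matrices $\bM_x\in\R^{l\times m}$ and $\bN_y\in\R^{l\times n}$ for $x,y\in G$. The similarity of a query feature $\mathbf q\in\R^m_{\ge0}$ at $x$ and a key feature $\mathbf k\in\R^n_{\ge0}$ at $y$ is $(\bM_x\mathbf q)^\top(\bN_y\mathbf k)$. The three requirements of \citet{Chen21} become the following.

\begin{property}[Relative]
\label{p:rel}
There is a \textbf{kernel} $\bK:G\to\R^{m\times n}$ with $\bM_x^\top\bN_y=\bK(x^{-1}y)$ for all $x,y$.
\end{property}

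\begin{property}[Bounded]
\label{p:bdd}
The kernel is bounded on the offsets that the model uses.
\end{property}

\begin{property}[Positive]
\label{p:pos}
All entries of all $\bM_x$ and $\bN_y$ are nonnegative.
\end{property}

Let $w(\bK)$ be the least width of an encoding of $\bK$ with Properties~\ref{p:rel} and~\ref{p:pos}, and put $w(\bK)=\infty$ if there is none. Equivalently, $w(\bK)$ is the nonnegative rank of the array $\bK_{ab}(x^{-1}y)$ with rows $(x,a)$ and columns $(y,b)$: the least number of nonnegative rank-one arrays that sum to it.

\subsection{Positive Relative Position Encoding}

A \textbf{decay} on a group $H$ is a homomorphism $\chi:H\to(0,\infty)$. A \textbf{trigonometric polynomial} on $H$ is a function $h\mapsto\mathbf u^\top\bO(h)\mathbf v$, where $\bO$ is a homomorphism into a finite-dimensional orthogonal group. On $\Z$ these are the functions $r^t$ and the finite sums $\sum_k a_k\cos(\theta_kt+\varphi_k)$, respectively. We call a real function \textbf{gapped} if it is identically zero or has a positive infimum.

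\begin{proposition}
\label{prop:main}
For any group $G$ and any $\bK:G\to\R^{m\times n}$, the following are equivalent.
\begin{enumerate}
\item[(a)] $w(\bK)<\infty$.
\item[(b)] There are a normal subgroup $H$ of finite index and distinct decays $\chi_1,\dots,\chi_s$ on $H$ such that, for every $g\in G$ and every entry $(a,b)$,
\begin{align}
\label{eq:general}
\bK_{ab}(gh)=\sum_{k=1}^s\chi_k(h)\,c_k^{g,a,b}(h)\qquad(h\in H),
\end{align}
where each $c_k^{g,a,b}$ is a gapped trigonometric polynomial on $H$.
\item[(c)] There are an integer $l'$, a homomorphism $\bP:G\to\mathrm{GL}_{l'}(\R)$ and matrices $\bR,\bQ$ such that, for all $x,y\in G$,
\begin{align}
\bK(x^{-1}y)=\big(\bP(x)^{-\top}\bR\big)^\top\big(\bP(y)\bQ\big),\qquad
\bP(x)^{-\top}\bR\ge0,\qquad \bP(y)\bQ\ge0,
\end{align}
the inequalities being entrywise.
\end{enumerate}
In (c), $\bP$ can be chosen so that its restriction to $H$ is a direct sum of blocks, each a decay times an orthogonal representation. If $\bK$ is bounded, $\bP$ can be chosen orthogonal on all of $G$.
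\end{proposition}

The proof is in Appendix~\ref{app:main}. The last sentence settles Properties~\ref{p:rel}--\ref{p:pos} together for bidirectional models.

The proof of (a)$\Rightarrow$(b) does not use that $a$ and $b$ range over finite sets. We may therefore let them be the contents of the query and the key. So (b) also constrains arbitrary nonlinear maps from content and position to $\R^l_{\ge0}$, provided that the resulting similarity is relative.

On abelian groups the statement is simpler.

\begin{corollary}
\label{cor:abelian}
Let $G$ be abelian. Then $w(\bK)<\infty$ if and only if
\begin{align}
\label{eq:sum}
\bK=\sum_{k=1}^s\chi_k\bC_k,
\end{align}
where the $\chi_k$ are distinct decays on $G$ and the entries of the $\bC_k$ are trigonometric polynomials on $G$ that are gapped on every coset of some subgroup of finite index. In that case (c) holds with $\bP=\bigoplus_k\chi_k\bO_k$ for orthogonal representations $\bO_k$.
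\end{corollary}

On $\Z$, Equation~\ref{eq:sum} reads $\bK(t)=\sum_kr_k^t\bC_k(t)$, and the cosets are residue classes. Such an expansion is unique up to zero terms, because the functions $t^e\lambda^t$ are linearly independent. We call a kernel on $\Z$ \textbf{admissible} if it satisfies the condition of Corollary~\ref{cor:abelian}. We call it a \textbf{mixture} if it has the expansion with trigonometric polynomials $\bC_k\ge0$, gapped or not. PermuteFormer is the case of one term whose coefficient $\bC_1(t)$ is the $t$-th power of a permutation matrix.

\subsection{Unidirectional Models}

A unidirectional model uses only pairs $j\le i$, and the products $\bM_i^\top\bN_j$ for $j>i$ are unconstrained. One might hope to gain new kernels from this freedom, or from choosing a new encoding for each length. Neither helps.

For sequences we now write the offset as $i-j$. This reflection of positions does not affect widths, admissibility or being a mixture. Given matrices $\bF(t)$ for $t\ge0$, let $u_L(\bF)$ be the least width of nonnegative matrices with
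\begin{align}
\bM_i^\top\bN_j=\bF(i-j)\qquad(1\le j\le i\le L).
\end{align}

\begin{proposition}
\label{prop:causal}
We have $\sup_Lu_L(\bF)<\infty$ if and only if $\bF$ is the restriction of an admissible kernel $\bK(t)=\sum_kr_k^t\bC_k(t)$. This kernel is unique, and $\sup_Lu_L(\bF)=w(\bK)$. Moreover, $\bF$ is bounded if and only if $r_k\le1$ whenever $\bC_k\neq0$.
\end{proposition}

The proof is in Appendix~\ref{app:causal}.

\subsection{Computational Cost}

Once the features are computed, attention on $L$ tokens with values of dimension $d_v$ takes $O(Lld_v)$ operations. We therefore measure cost by the width $l$. Several decay rates can be implemented by concatenating separate encodings, and this turns out to be optimal.

\begin{proposition}
\label{prop:additive}
Let $G$ be abelian, let $\chi_1,\dots,\chi_s$ be distinct decays, and let the $\bC_k$ be matrices of trigonometric polynomials. Then
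\begin{align}
w\Big(\sum_k\chi_k\bC_k\Big)=\sum_kw(\bC_k),
\end{align}
where both sides may be infinite.
\end{proposition}

Next we ask what an excluded kernel costs at finite length. Let $w_L(\bK)$ be the least width of nonnegative matrices with $\bM_i^\top\bN_j=\bK(i-j)$ for all $1\le i,j\le L$. By Lemma~\ref{lem:closed}, $w(\bK)=\sup_Lw_L(\bK)$. Hence $w_L(\bK)$ is bounded exactly when $\bK$ is admissible.

\begin{proposition}
\label{prop:length}
Let $\bK(t)=\bR^\top\bP^t\bQ$ with $\bP\in\mathrm{GL}_d(\R)$.
\begin{enumerate}
\item[(i)] If $\bK$ is not a mixture, then, with constants depending only on $\bK$,
\[
w_L(\bK)\ge\log_2L-O(1),\qquad u_L(\bK)\ge\log_2L-\log_2\log_2L-O(1).
\]
\item[(ii)] If $\bK(-t_0)$ has a negative entry for some $t_0\ge1$, then $u_L(\bK)>L/(t_0+1)-d-1$.
\end{enumerate}
\end{proposition}

Part (i) applies whenever a Jordan block contributes a polynomial factor to $\bK$. It covers strictly positive kernels, for which the zero pattern of the matrix gives no information. In part (ii), the negative entry sits at an offset that the model never uses. The proofs are in Appendices~\ref{app:additive} and~\ref{app:length}.

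\subsection{Higher-Dimensional Positions}

Corollary~\ref{cor:abelian} applies directly to grids $\Z^d$ and to continuous positions $\R^d$. The group $\R^d$ has no proper subgroup of finite index, so there each entry of an attainable kernel is identically zero or positive everywhere.

If tokens carry an orientation as well as a location, the natural group is the group $\mathrm{SE}(d)$ of rigid motions. Here positivity is much more restrictive.

\begin{corollary}
\label{cor:rigid}
Let $G=\mathrm{SE}(d)$ with $d\ge2$. If $w(\bK)<\infty$, then $\bK(g)$ depends only on the rotation part of $g$.
\end{corollary}

Both corollaries are proved at the end of Appendix~\ref{app:main}.

\section{Examples}
\label{sec:examples}

Table~\ref{tab:examples} applies the results to scalar kernels. Each is nonnegative on the offsets in use and has a small encoding if signs are allowed.

\begin{table}[h]
\centering
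\begin{tabular}{l|c|l|l}
\toprule
Kernel & Signed width & Positive width & Reason\\
\midrule
$2+\cos\theta t$ & 3 & $w=3$ & Equation~\ref{eq:three}\\
$1+\cos\theta t$ & 3 & $w=\infty$ & Corollary~\ref{cor:abelian}\\
$2^t+2^{-t}+1+\cos\theta t$ & 5 & $w=\infty$ & Corollary~\ref{cor:abelian}\\
$2^t+2^{-t}-1$ & 3 & $w_L\ge\log_2L-O(1)$ & Proposition~\ref{prop:length}(i)\\
$t^2+1$ & 3 & $w_L=\Theta(\log L)$ & Proposition~\ref{prop:length}(i), Equation~\ref{eq:fold}\\
\midrule
$(t+1)r^t$, \ $t\ge0$ & 2 & $L/3-3<u_L\le L$ & Proposition~\ref{prop:length}(ii)\\
$1-2^{-t-1}$, \ $t\ge0$ & 2 & $L/3-3<u_L\le L$ & Proposition~\ref{prop:length}(ii)\\
\bottomrule
\end{tabular}
\caption{Widths of some kernels. Here $\theta/\pi$ is irrational and $0<r<1$. The last two rows are unidirectional, and their upper bound uses one feature per position.}
\label{tab:examples}
\end{table}

\paragraph{Beyond Permutations}
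Let $\mathbf z(i)\in\R^3_{\ge0}$ have coordinates $\sqrt{2/3}\,\big(1+\cos(\theta i-2\pi k/3)\big)$ for $k=0,1,2$. Then
\begin{align}
\label{eq:three}
\mathbf z(i)^\top\mathbf z(j)=2+\cos\theta(i-j).
\end{align}
Here $\bP$ is a rotation about the axis $(1,1,1)$. For irrational $\theta/\pi$, the values of this kernel on any residue class are dense in $[1,3]$. It is therefore at uniform distance at least $1$ from every kernel $\bR^\top\bP_\pi^t\bQ$ built from a permutation matrix $\bP_\pi$ of any size.

\paragraph{Sharpness}
The folding argument of \citet{Hrubes12} rests on the identity
\begin{align}
\label{eq:fold}
(x-y)^2=(|x|-|y|)^2+4x_+y_-+4x_-y_+,
\end{align}
where $x_\pm=\max(\pm x,0)$. After centering, it reduces $L$ equally spaced points to $\lceil L/2\rceil$ such points at the price of two features. So $w_L(t^2+1)\le2\lceil\log_2L\rceil+1$, and Proposition~\ref{prop:length}(i) is sharp up to a factor of two.

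\paragraph{Encodings and Recurrences}
The kernel $(t+1)r^t$ is the impulse response of a nonnegative linear recurrence with two states and state matrix $r\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Yet it needs $\Theta(L)$ nonnegative features as a position encoding. Thus rewriting a recurrence as a transformation of queries and keys, which costs nothing when signs are allowed, can destroy linear complexity when they are not.

\section{Conclusions}

We have determined which kernels admit a relative, bounded and positive encoding, for bidirectional models on any group and for unidirectional models on sequences. Up to a subgroup of finite index, they are sums of decays with gapped trigonometric coefficients. This class is larger than the one obtained from permutations and much smaller than the one allowed by Equation~\ref{eq:chen}.

The results concern exact representation, and we report no experiments. Three quantitative questions remain open here. We do not compute $w(\bC)$ for a general trigonometric polynomial. We do not bound the width $l'$ of the normal form in terms of $w(\bK)$. For mixtures that are not admissible, we prove that $w_L$ diverges but give no rate.

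\section*{Ethical Considerations}

This work is mathematical. It uses no data and trains no models.

\begin{thebibliography}{99}

\bibitem[Beasley and Laffey(2009)]{Beasley09}
LeRoy B. Beasley and Thomas J. Laffey. 2009. Real rank versus nonnegative rank. \emph{Linear Algebra and its Applications}, 431.

\bibitem[Benvenuti and Farina(2004)]{Benvenuti04}
Luca Benvenuti and Lorenzo Farina. 2004. A tutorial on the positive realization problem. \emph{IEEE Transactions on Automatic Control}, 49.

\bibitem[Chen(2021)]{Chen21}
Peng Chen. 2021. PermuteFormer: Efficient relative position encoding for long sequences. In \emph{EMNLP}. arXiv:2109.02377.

\bibitem[Choromanski et~al.(2021)]{Choromanski21}
Krzysztof Choromanski et al. 2021. Rethinking attention with Performers. In \emph{ICLR}.

\bibitem[Drnov\v{s}ek and Kandi\'c(2026)]{Drnovsek26}
Roman Drnov\v{s}ek and Marko Kandi\'c. 2026. On the nonnegative rank of positive operators. arXiv:2605.21232.

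\bibitem[Furstenberg(1976)]{Furstenberg76}
Harry Furstenberg. 1976. A note on Borel's density theorem. \emph{Proceedings of the AMS}, 55.

\bibitem[Gillis and Glineur(2012)]{Gillis12}
Nicolas Gillis and Fran\c{c}ois Glineur. 2012. On the geometric interpretation of the nonnegative rank. \emph{Linear Algebra and its Applications}, 437.

\bibitem[Hrube\v{s}(2012)]{Hrubes12}
Pavel Hrube\v{s}. 2012. On the nonnegative rank of distance matrices. \emph{Information Processing Letters}, 112.

\bibitem[Katharopoulos et~al.(2020)]{Katharopoulos20}
Angelos Katharopoulos, Apoorv Vyas, Nikolaos Pappas, and Fran\c{c}ois Fleuret. 2020. Transformers are RNNs: Fast autoregressive Transformers with linear attention. In \emph{ICML}.

\bibitem[Miyato et~al.(2024)]{Miyato24}
Takeru Miyato, Bernhard Jaeger, Max Welling, and Andreas Geiger. 2024. GTA: A geometry-aware attention mechanism for multi-view Transformers. In \emph{ICLR}.

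\bibitem[Opazo(2026)]{Opazo26}
Vicente Opazo. 2026. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.

\bibitem[Puranik(2026)]{Puranik26}
A. Puranik. 2026. Using group theory to explore the space of positional encodings for attention. Jane Street blog. Summarized in \citet{Zhang26}.

\bibitem[Qin et~al.(2022)]{Qin22}
Zhen Qin et al. 2022. cosFormer: Rethinking softmax in attention. In \emph{ICLR}.

\bibitem[Qin et~al.(2023)]{Qin23}
Zhen Qin et al. 2023. Linearized relative positional encoding. arXiv:2307.09270.

\bibitem[Schenck et~al.(2025)]{Schenck25}
Connor Schenck et al. 2025. Learning the RoPEs: Better 2D and 3D position encodings with STRING. arXiv:2502.02562.

\bibitem[Stetk{\ae}r(2013)]{Stetkaer13}
Henrik Stetk{\ae}r. 2013. \emph{Functional Equations on Groups}. World Scientific.

\bibitem[Su et~al.(2021)]{Su21}
Jianlin Su et al. 2021. RoFormer: Enhanced Transformer with rotary position embedding. arXiv:2104.09864.

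\bibitem[Tchakaloff(1957)]{Tchakaloff57}
Vladimir Tchakaloff. 1957. Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. \emph{Bulletin des Sciences Math\'ematiques}, 81.

\bibitem[van den Hof(1997)]{Hof97}
J. M. van den Hof. 1997. Realization of positive linear systems. \emph{Linear Algebra and its Applications}, 256.

\bibitem[Vaswani et~al.(2017)]{Vaswani17}
Ashish Vaswani et al. 2017. Attention is all you need. In \emph{NeurIPS}.

\bibitem[Yannakakis(1991)]{Yannakakis91}
Mihalis Yannakakis. 1991. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43.

\bibitem[Zhang(2026)]{Zhang26}
Yaobo Zhang. 2026. Jordan-RoPE: Non-semisimple relative positional encoding via complex Jordan blocks. arXiv:2605.04217.

\bibitem[Zhang et~al.(2025)]{Zhang25}
Yifan Zhang et al. 2025. Group representational position encoding. arXiv:2512.07805.

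\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Let $V\ne0$ be a finite-dimensional real normed space and $\Gamma$ a subgroup of $\mathrm{GL}(V)$. A \textbf{sandwich} for $\Gamma$ is a triple of closed convex cones $C\subseteq\Pi\subseteq D$ such that $C$ and $D$ are $\Gamma$-invariant, $C$ spans $V$, $D$ contains no line, and $\Pi=\cone(p_1,\dots,p_q)$ for finitely many nonzero vectors $p_\beta$. The dual cone $D^*$ consists of the linear functionals that are nonnegative on $D$. Since $D$ is closed and contains no line, $D^*$ spans $V^*$ and contains a functional $\eta$ with $\eta(v)\ge\|v\|$ on $D$.

For $g\in\mathrm{GL}(V)$, write $V=\bigoplus_{r>0}V_r(g)$, where $V_r(g)$ collects the generalized eigenspaces whose eigenvalues have modulus $r$. The projections $\pi_r$ onto the summands are polynomials in $g$.

We call $\Gamma$ \textbf{reduced} if every subspace with a finite $\Gamma$-orbit is $\Gamma$-invariant. This property is preserved by restricting to an invariant subspace, by rescaling the elements by a decay, and by taking the closure.

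Finally, finitely many distinct decays on a group take pairwise distinct values at some element. To see this, let $\delta_1,\dots,\delta_e$ be the logarithms of their pairwise ratios, and choose $g_\alpha$ with $\delta_\alpha(g_\alpha)\ne0$. Each $\delta_\alpha(g_1^{\nu_1}\cdots g_e^{\nu_e})$ is a nonzero linear form in $\nu\in\Z^e$, and finitely many hyperplanes do not cover $\Z^e$.

In Lemmas~\ref{lem:limit}--\ref{lem:structure}, $C\subseteq\Pi\subseteq D$ is a sandwich for $\Gamma$.

\begin{lemma}
\label{lem:limit}
Let $g_\nu\in\Gamma$, and pass to a subsequence along which each $p_{\nu,\beta}=g_\nu p_\beta/\|g_\nu p_\beta\|$ converges to some $p'_\beta$. Then $\Pi'=\cone(p'_1,\dots,p'_q)$ satisfies $C\subseteq\Pi'\subseteq D$.
\end{lemma}

We call $\Pi'$ a \textbf{limit} of $\Pi$.

\begin{proof}
The cone $D$ is closed and invariant, so it contains every $p'_\beta$. Let $v\in C$. Since $C=g_\nu C\subseteq g_\nu\Pi$, we can write $v=\sum_\beta a_{\nu,\beta}p_{\nu,\beta}$ with $a_{\nu,\beta}\ge0$. Applying $\eta$ gives $\sum_\beta a_{\nu,\beta}\le\eta(v)$. The coefficients therefore converge along a subsequence, and $v\in\Pi'$.
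\end{proof}

\begin{lemma}
\label{lem:split}
Every $g\in\Gamma$ is diagonalizable over $\mathbb C$, and some limit $\Pi'$ of $\Pi$ satisfies $\pi_r\Pi'\subseteq\Pi'$ for all the projections $\pi_r$ of $g$.
\end{lemma}

\begin{proof}
For $p\ne0$, the Jordan form gives a finite expansion $g^\nu p=\sum_{\lambda,e}\nu^e\lambda^\nu p_{\lambda,e}$. For each $\lambda$, the nonzero coefficient with the largest $e$, if there is one, is an eigenvector for $\lambda$. Let $(r,e)$ be the lexicographically largest pair $(|\lambda|,e)$ with $p_{\lambda,e}\neq0$. Then
\[
\frac{g^\nu p}{\nu^er^\nu}=\sum_{|\lambda|=r}(\lambda/r)^\nu p_{\lambda,e}+o(1)\qquad(\nu\to\infty).
\]
The nonzero terms of the sum are eigenvectors for distinct eigenvalues, so its norm is bounded away from zero. Hence every limit point of $g^\nu p/\|g^\nu p\|$ is a sum of eigenvectors whose eigenvalues all have modulus $r$.

Apply Lemma~\ref{lem:limit} with $g_\nu=g^\nu$. Each $p'_\beta$ lies in a single $V_r(g)$, which gives $\pi_r\Pi'\subseteq\Pi'$. The $p'_\beta$ span $V$ because $C\subseteq\Pi'$. So the eigenvectors of $g$ span the complexification of $V$.
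\end{proof}

\begin{lemma}
\label{lem:zero}
Let $\Gamma$ be reduced, $v\in C$ and $\xi\in D^*$. If $\xi(v)=0$, then $\xi(gv)=0$ for all $g\in\Gamma$.
\end{lemma}

\begin{proof}
For $\xi\in D^*$, put $Z_\xi=\spn(C\cap\ker\xi)$. Since all $\xi(p_\beta)\ge0$,
\[
C\cap\ker\xi=C\cap\cone\{p_\beta:\xi(p_\beta)=0\}.
\]
So there are at most $2^q$ subspaces $Z_\xi$. They are permuted by $\Gamma$, because $gZ_\xi=Z_{\xi\circ g^{-1}}$. Each is therefore invariant, and $gv\in Z_\xi\subseteq\ker\xi$.
\end{proof}

\begin{lemma}
\label{lem:bounded}
If all eigenvalues of all elements of $\Gamma$ have modulus one, then $\Gamma$ is bounded.
\end{lemma}

\begin{proof}
Take a maximal chain $0=W_0\subset W_1\subset\dots\subset W_e=V$ of invariant subspaces. We first show, by Burnside's argument, that $\Gamma$ is bounded on each irreducible quotient $U=W_k/W_{k-1}$.

Let $\mathcal A$ be the algebra spanned by the image of $\Gamma$ in $\mathrm{End}(U)$. Suppose that $A\in\mathcal A$ satisfies $\tr(BA)=0$ for all $B\in\mathcal A$. Then all positive powers of each $BA$ have trace zero, so $BA$ is nilpotent. If $Au\ne0$, irreducibility gives $B\in\mathcal A$ with $BAu=u$, which is impossible. Thus $A=0$. It follows that $A\mapsto(\tr(B_\alpha A))_\alpha$ is injective on $\mathcal A$, where $(B_\alpha)$ is a basis chosen from the image of $\Gamma$. For $A$ in that image, these traces have absolute value at most $\dim U$. So the image is bounded.

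Define the level of $p\neq0$ as the least $k$ with $p\in W_k$. Among all $q$-tuples of nonzero vectors that generate a cone between $C$ and $D$, choose one with the least sum of levels. Suppose that a member $p$ of this tuple, of level $k$, has $\|g_\nu p\|\to\infty$ for some $g_\nu\in\Gamma$. Apply Lemma~\ref{lem:limit}. No level increases, since the chain is invariant. The level of $p$ decreases, since the image of $g_\nu p$ in $W_k/W_{k-1}$ stays bounded. This contradicts the choice of the tuple. So all its members have bounded orbits, and they span $V$.
\end{proof}

\begin{lemma}
\label{lem:comm}
If $\Gamma$ is reduced, its commutator subgroup $[\Gamma,\Gamma]$ is bounded.
\end{lemma}

\begin{proof}
The sandwich is also one for $[\Gamma,\Gamma]$, whose elements have determinant one. By Lemma~\ref{lem:bounded}, it suffices to show that each $g\in[\Gamma,\Gamma]$ has spectral radius at most one.

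Take a counterexample with $\dim V$ minimal. The largest and smallest moduli of eigenvalues of $g$ satisfy $r>1>r'$. Choose integers $\nu\to\infty$ along which $(\lambda/|\lambda|)^\nu\to1$ for every eigenvalue $\lambda$. Since $g$ is diagonalizable by Lemma~\ref{lem:split}, along this sequence
\[
(g/r)^\nu\to\pi_r,\qquad (g/r')^{-\nu}\to\pi_{r'}.
\]
Hence $\pi_rC\subseteq C$ and $\pi_{r'}D\subseteq D$. For $v\in C$ and $\xi\in D^*$, the functional $\xi\circ\pi_{r'}\in D^*$ vanishes at $\pi_rv\in C$. Lemma~\ref{lem:zero} gives $\xi(\pi_{r'}h\pi_rv)=0$ for all $h\in\Gamma$. Since $D^*$ spans $V^*$, the invariant subspace
\[
W=\spn\{h\pi_rv:h\in\Gamma,\ v\in C\}
\]
lies in $\ker\pi_{r'}$, and so it is proper. It contains $V_r(g)$ and is spanned by $C\cap W$. Intersecting the three cones with $W$ gives a sandwich for the reduced group $\Gamma|_W$; the middle cone is finitely generated by the Minkowski--Weyl theorem. Now $g|_W$ lies in the commutator subgroup of $\Gamma|_W$ and has spectral radius $r>1$. This contradicts minimality.
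\end{proof}

\begin{lemma}
\label{lem:structure}
If $\Gamma$ is reduced, there are distinct decays $\chi_1,\dots,\chi_s$ on $\Gamma$ with the following property. For all $v\in C$ and $\xi\in D^*$, there are gapped trigonometric polynomials $c_k$ on $\Gamma$ with $\xi(gv)=\sum_k\chi_k(g)c_k(g)$.
\end{lemma}

\begin{proof}
Let $g,h\in\Gamma$. Since $g$ is diagonalizable,
\[
V_r(g)=\Big\{v:\sup_{\nu\in\Z}r^{-\nu}\|g^\nu v\|<\infty\Big\}.
\]
In the identity $g^\nu h=(g^\nu hg^{-\nu}h^{-1})\,hg^\nu$, the first factor on the right is bounded in $\nu$ by Lemma~\ref{lem:comm}. So $V_r(g)$ is $\Gamma$-invariant.

Write $V$ as a direct sum of as many nonzero invariant subspaces as possible. Each summand $U$ is the direct sum of the invariant subspaces $U\cap V_r(g)$, so all eigenvalues of $g|_U$ have one modulus. This modulus equals $|\det(g|_U)|^{1/\dim U}$, which is a decay as a function of $g$. Collecting summands with equal decays gives an invariant decomposition $V=V^1\oplus\dots\oplus V^s$, with distinct decays $\chi_k$ and projections $\pi^k$.

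Choose $g_0$ at which the $\chi_k$ take distinct values. The $\pi^k$ are then the modulus projections of $g_0$. By Lemma~\ref{lem:split}, some limit $\Pi'$ satisfies $\pi^k\Pi'\subseteq\Pi'$ for all $k$. Consequently
\[
\overline{\pi^kC}\ \subseteq\ \pi^k\Pi'\ \subseteq\ D\cap V^k
\]
is a sandwich for the group of maps $O_k(g)=\chi_k(g)^{-1}g|_{V^k}$. This group is bounded by Lemma~\ref{lem:bounded}. Its closure $\mathcal G_k$ is compact and reduced, and has the same sandwich.

Put $c_k(g)=\xi(O_k(g)\pi^kv)$, so that $\xi(gv)=\sum_k\chi_k(g)c_k(g)$. A compact group preserves an inner product, so $c_k$ is a trigonometric polynomial. The function $z\mapsto\xi(z\pi^kv)$ is continuous and nonnegative on $\mathcal G_k$. If it vanishes at some $z_0$, Lemma~\ref{lem:zero} applied to $\mathcal G_k$ and $z_0\pi^kv$ shows that it vanishes identically. Otherwise its minimum is positive. Thus $c_k$ is gapped.
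\end{proof}

The last lemma supplies the converse direction.

\begin{lemma}
\label{lem:construct}
Every gapped trigonometric polynomial $c$ on a group $H$ can be written as $c(h)=\mathbf u^\top\bO(h)\mathbf v$, where $\bO$ is an orthogonal representation with $\bO(h)\mathbf u\ge0$ and $\bO(h)\mathbf v\ge0$ for all $h$.
\end{lemma}

\begin{proof}
The case $c=0$ is trivial. Otherwise let $c(h)=u_0^\top U(h)v_0\ge\delta>0$ with $U:H\to\mathrm O(d)$. Let $\mathcal G$ be the closure of $U(H)$, with Haar probability measure $dz$. By continuity, $u_0^\top zv_0\ge\delta$ on $\mathcal G$.

Let $\phi_\nu$ be the probability density on $\mathcal G$ proportional to $(d+\tr z)^\nu$. The function $d+\tr z$ is nonnegative and has its only maximum at the identity. So these densities concentrate there, and $B_\nu=\int\phi_\nu(z)z^\top dz$ tends to the identity matrix. Fix $\nu\ge1$ so large that $B_\nu$ is invertible and
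\[
\psi(z)=u_0^\top B_\nu^{-1}z^\top v_0
\]
is positive on $\mathcal G$. For $y\in\mathcal G$,
\begin{align}
\label{eq:conv}
\int\phi_\nu(z)\,\psi(y^{-1}z)\,dz=u_0^\top B_\nu^{-1}B_\nu\,yv_0=u_0^\top yv_0.
\end{align}

Let $E\subseteq L^2(\mathcal G)$ be the space of polynomials of degree at most $\nu$ in the entries of $z$. It is finite-dimensional, it contains $\phi_\nu$ and $\psi$, and left translations act on it orthogonally. The mean of a continuous vector-valued function on $\mathcal G$ is a convex combination of finitely many of its values, by Carath\'eodory's theorem. Hence there are finitely many points $z_\alpha$ and weights $\omega_\alpha\ge0$ with
\[
\int f_1f_2\,dz=\sum_\alpha\omega_\alpha f_1(z_\alpha)f_2(z_\alpha)\qquad(f_1,f_2\in E).
\]
The map $Jf=(\sqrt{\omega_\alpha}f(z_\alpha))_\alpha$ is thus an isometric embedding of $E$ that sends nonnegative functions to nonnegative vectors.

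Let $\bO(h)$ act on $JE$ as left translation by $U(h)$, and on the orthogonal complement as the identity. Put $\mathbf u=J\phi_\nu$ and $\mathbf v=J\psi$. Their orbits are nonnegative because translates of nonnegative functions are. Equation~\ref{eq:conv} gives $\mathbf u^\top\bO(h)\mathbf v=c(h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may assume $\bK\ne0$. The implication (c)$\Rightarrow$(a) is immediate.

\smallskip
(a)$\Rightarrow$(b). Take a positive encoding of width $l$. Define functions of $(x,a)\in G\times\{1,\dots,m\}$ by
\[
v_{y,b}(x,a)=\bK_{ab}(x^{-1}y),\qquad \mu_\alpha(x,a)=(\bM_x)_{\alpha a}\quad(1\le\alpha\le l).
\]
Each $v_{y,b}$ lies in $\cone(\mu_1,\dots,\mu_l)$, so the span $V$ of all $v_{y,b}$ has dimension at most $l$. The group acts on $V$ by $(\rho(g)v)(x,a)=v(g^{-1}x,a)$, and $\rho(g)v_{y,b}=v_{gy,b}$. The cones
\begin{align}
\label{eq:sandwich}
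C=\overline{\cone\{v_{y,b}\}},\qquad \Pi=V\cap\cone(\mu_1,\dots,\mu_l),\qquad D=\{v\in V:v\ge0\}
\end{align}
form a sandwich for $\rho(G)$, again by the Minkowski--Weyl theorem.

Among the normal subgroups of finite index, choose $H$ so that $\spn\rho(H)\subseteq\mathrm{End}(V)$ has the least dimension. Then $\rho(H)$ is reduced. Indeed, if a subspace has a finite $H$-orbit, its stabilizer in $H$ has finite index in $G$, and so contains a normal subgroup $H'$ of $G$ of finite index. By minimality, $\spn\rho(H')=\spn\rho(H)$, so the subspace is $H$-invariant.

Evaluation at $(g^{-1},a)$ is a functional $\xi\in D^*$, and $\bK_{ab}(gh)=\xi(\rho(h)v_{1,b})$, where $1$ is the identity of $G$. Lemma~\ref{lem:structure} now gives Equation~\ref{eq:general}.

\smallskip
(b)$\Rightarrow$(c). Fix coset representatives $g_1=1,g_2,\dots,g_p$. Kernels of the form (c) are closed under addition, by taking direct sums. A scalar kernel is placed in entry $(a,b)$ by multiplying $\bR$ and $\bQ$ on the right by $\mathbf e_a^\top$ and $\mathbf e_b^\top$. So it suffices to treat a scalar kernel that equals $\chi(h)c(h)$ at $g_\gamma h$ for one fixed $\gamma$ and vanishes on the other cosets.

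Take $\bO,\mathbf u,\mathbf v$ from Lemma~\ref{lem:construct} and put $\sigma=\chi\bO$. Let $\bP$ be the induced representation. Its block $(\alpha,\beta)$ at $g$ is $\sigma(g_\alpha^{-1}gg_\beta)$ if $g_\alpha^{-1}gg_\beta\in H$, and zero otherwise. The matrix $\bP(g)^{-\top}$ is given by the same formula with $\chi^{-1}\bO$ in place of $\sigma$. Let $\bar{\mathbf u}$ and $\bar{\mathbf v}$ have $\mathbf u$ and $\mathbf v$ in the first block and zeros elsewhere, and put
\[
\bR=\bP(g_\gamma)^{-\top}\bar{\mathbf u},\qquad\bQ=\bar{\mathbf v}.
\]
Then $\bP(x)^{-\top}\bR=\bP(xg_\gamma)^{-\top}\bar{\mathbf u}\ge0$ and $\bP(y)\bQ\ge0$. Moreover, $\bR^\top\bP(g)\bQ=\bar{\mathbf u}^\top\bP(g_\gamma^{-1}g)\bar{\mathbf v}$ is the required kernel.

Since $H$ is normal, $\bP(h)$ is block diagonal for $h\in H$, with blocks $\chi(g_\alpha^{-1}hg_\alpha)\bO(g_\alpha^{-1}hg_\alpha)$. This is the stated form. Finally, suppose that $\bK$ is bounded. A nontrivial decay is unbounded, and all terms of Equation~\ref{eq:general} are nonnegative. So the gapped coefficient of every nontrivial decay is zero. Only $\chi=1$ is then needed, and $\bP$ is orthogonal.
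\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:abelian}]
The stated condition gives (b) on restricting to cosets. Conversely, assume (b) and let $p=[G:H]$. Extend each decay to $G$ by $\chi_k(g)=\chi_k(g^p)^{1/p}$. Define
\[
(\bC_k)_{ab}(g_\gamma h)=\chi_k(g_\gamma)^{-1}c_k^{g_\gamma,a,b}(h).
\]
Then $\bK=\sum_k\chi_k\bC_k$, and the entries of $\bC_k$ are gapped on each coset. The construction above, with the trivial decay, puts $\bC_k$ in the form (c) with an orthogonal representation $\bO_k$ of $G$. In particular, its entries are trigonometric polynomials on $G$. Take $\bP=\bigoplus_k\chi_k\bO_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
For every $p\geq1$, each translation is the $p$-th power of a translation and each rotation is the $p$-th power of a rotation. So neither $\mathrm{SE}(d)$ nor $\mathrm{SO}(d)$ has a nontrivial finite quotient, and $H=G$ in (b). It remains to show that decays and orthogonal representations are trivial on translations.

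As $d\ge2$, each translation is conjugate to its inverse by a rotation. This settles the case of decays. In an orthogonal representation, the translations are simultaneously diagonalizable over $\mathbb C$, with finitely many characters $\zeta:\R^d\to\mathbb C^\times$. The group $\mathrm{SO}(d)$ permutes these characters and hence fixes each. Thus $\zeta(v)=\zeta(-v)$, which gives $\zeta(2v)=1$ for all $v$.
\end{proof}

\section{Proof of Proposition~\ref{prop:causal}}
\label{app:causal}

The first lemma is the standard semicontinuity of nonnegative rank.

\begin{lemma}
\label{lem:closed}
Let $A$ be an array with at most countably many rows and columns. If each finite subarray is a limit of matrices of nonnegative rank at most $l$, then $A$ has nonnegative rank at most $l$.
\end{lemma}

\begin{proof}
Exhaust $A$ by finite subarrays, and approximate the $\nu$-th one within $1/\nu$ by a sum of $l$ nonnegative matrices of rank at most one. Each entry of each summand lies between zero and the corresponding entry of $A$ plus one. Along a diagonal subsequence, all summands converge entrywise. Each limit is nonnegative and has vanishing $2\times2$ minors, so it is the product of a nonnegative column and a nonnegative row.
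\end{proof}

\begin{lemma}
\label{lem:tri}
Let $\bX=(\bX_{ij})_{i,j=1}^L$ be a block matrix of rank at most $q$, with $\bX_{ij}=0$ for $i\ge j$. Then there is an interval $I$ of $\lfloor L/(q+1)\rfloor$ positions such that $\bX_{ij}=0$ for all $i,j\in I$.
\end{lemma}

\begin{proof}
Otherwise take $q+1$ disjoint intervals of this length, and choose a nonzero scalar entry in each of the corresponding diagonal submatrices. These entries form the diagonal of a triangular submatrix of rank $q+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:causal}]
For every extension $\bK$ of $\bF$ to $\Z$, we have $u_L(\bF)\le w(\bK)$.

Conversely, suppose that $u_L(\bF)\le l$ for all $L$, and take an encoding for length $L$. The block matrix
\[
\bX_{ij}=\bM_i^\top\bN_j-\bM_{i+1}^\top\bN_{j+1}\qquad(1\le i,j\le L-1)
\]
has rank at most $2l$ and vanishes for $i\ge j$. By Lemma~\ref{lem:tri}, on some interval of $\lfloor(L-1)/(2l+1)\rfloor$ positions the product $\bM_i^\top\bN_j$ depends only on $i-j$. So for every $\Lambda$ there are matrices $\bK_\Lambda(t)$, $|t|<\Lambda$, which equal $\bF(t)$ for $t\ge0$ and for which $(\bK_\Lambda(i-j))_{i,j=1}^\Lambda$ has nonnegative rank at most $l$.

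For $\Lambda'\ge\Lambda$, apply Lemma~\ref{lem:tri} to $(\bK_\Lambda(i-j)-\bK_{\Lambda'}(i-j))_{i,j=1}^\Lambda$. It shows that $\bK_\Lambda(t)=\bK_{\Lambda'}(t)$ for $|t|<\lfloor\Lambda/(2l+1)\rfloor$. Hence $\bK_\Lambda(t)$ is eventually constant in $\Lambda$. The limit $\bK$ extends $\bF$, and $w(\bK)\le l$ by Lemma~\ref{lem:closed}. By Corollary~\ref{cor:abelian}, $\bK$ is admissible. Two extensions of finite width coincide, by the same use of Lemma~\ref{lem:tri}. Taking $l=\sup_Lu_L(\bF)$ gives the equality of widths.

If all rates are at most one, $\bF$ is bounded. If $r_k>1$ and $\bC_k\ne0$, then some entry of $\bF(t)$ is at least a positive constant times $r_k^t$ along a residue class, so $\bF$ is unbounded.
\end{proof}

\section{Proof of Proposition~\ref{prop:additive}}
\label{app:additive}

For a finitely generated cone $\Pi$, let $\kappa(\Pi)$ be the nonnegative rank of the array $(\xi(p))_{\xi\in\Pi^*,\,p\in\Pi}$. It equals the nonnegative rank of the finite submatrix indexed by generators of $\Pi^*$ and $\Pi$. It is unchanged by invertible linear maps.

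\begin{lemma}
\label{lem:kappa}
If $\Pi'$ is a limit of the middle cone $\Pi$ of a sandwich, then $\kappa(\Pi')\le\kappa(\Pi)$.
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:limit}, and let finitely many $\xi_\alpha$ generate $(\Pi')^*$. For $\epsilon>0$, each $\xi_\alpha+\epsilon\eta$ is strictly positive at every $p'_\beta$, so it lies in $(g_\nu\Pi)^*$ for large $\nu$. The matrix $((\xi_\alpha+\epsilon\eta)(p_{\nu,\beta}))_{\alpha,\beta}$ then has nonnegative rank at most $\kappa(g_\nu\Pi)=\kappa(\Pi)$. Let $\nu\to\infty$ and then $\epsilon\to0$, and apply Lemma~\ref{lem:closed}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Multiplying $\bM_x$ by $\chi(x)^{-1}$ and $\bN_y$ by $\chi(y)$ shows that $w(\chi\bC)=w(\bC)$. Concatenating encodings then gives the inequality $\le$.

For the other inequality, discard the zero terms, put $\bK=\sum_k\chi_k\bC_k$, and assume $l=w(\bK)<\infty$. Let $V$, $\rho$ and $v_{y,b}$ be as in the proof of Proposition~\ref{prop:main}. Define $V^k$ and $v^k_{y,b}$ in the same way from $\chi_k\bC_k$. The space $V^k$ is finite-dimensional, and $\chi_k(g)^{-1}\rho(g)$ preserves the norm $\sup_{x,a}\chi_k(x)|v(x,a)|$ on it. So all eigenvalues of $\rho(g)$ on $V^k$ have modulus $\chi_k(g)$.

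Choose $g_0$ at which the decays are distinct. The sum of the $V^k$ is then direct, and its projections $\pi^k$ are polynomials in $\rho(g_0)$. Since $v_{y,b}=\sum_kv^k_{y,b}$, we get $v^k_{y,b}=\pi^kv_{y,b}\in V$. Thus $V=\bigoplus_kV^k$.

Take the sandwich of Equation~\ref{eq:sandwich}. By Farkas' lemma, each $\xi\in\Pi^*$ extends to a functional $\tilde\xi$ on $\spn(\mu_1,\dots,\mu_l)$ with all $\tilde\xi(\mu_\alpha)\ge0$. Write each $p\in\Pi$ as $\sum_\alpha a_\alpha(p)\mu_\alpha$ with $a_\alpha(p)\ge0$. Then $\xi(p)=\sum_\alpha\tilde\xi(\mu_\alpha)a_\alpha(p)$, so $\kappa(\Pi)\le l$.

By Lemmas~\ref{lem:split} and~\ref{lem:kappa}, some limit $\Pi'$ has $\kappa(\Pi')\le l$ and $\pi^k\Pi'\subseteq\Pi'\subseteq D$ for all $k$. So the vectors $v^k_{y,b}$ lie in $\Pi'$, and the functionals $v\mapsto(\pi^kv)(x,a)$ lie in $(\Pi')^*$. Pairing them gives a block diagonal array of nonnegative rank at most $l$, whose $k$-th block is the array of $\chi_k\bC_k$. A nonnegative rank-one summand of such an array is supported in a single block. Therefore $l\ge\sum_kw(\bC_k)$.
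\end{proof}

\section{Proof of Proposition~\ref{prop:length}}
\label{app:length}

Let $f\ne0$ be an entry of $\bK$, let $(Sv)(t)=v(t+1)$, and let $V=\spn\{S^jf:j\in\Z\}$. Put $e=\dim V\le d$. Since $S$ is invertible on $V$, the Cayley--Hamilton theorem shows that an element of $V$ is determined by any $e$ consecutive values. We use the norm $\|v\|=\sum_{t=1}^e|v(t)|$ on $V$ and on its complexification.

Let $\mathcal E_r$ be the complex span of the eigenvectors of $S$ whose eigenvalues have modulus $r$, and let $\mathcal E=\bigcup_r\mathcal E_r$. This is a finite union of subspaces, so it is closed. The eigenvectors are multiples of functions $\lambda^t$. Hence a real-valued element of $\mathcal E_r$ is $r^t$ times a trigonometric polynomial.

The following lemma is a uniform version of the limit taken in Lemma~\ref{lem:split}.

\begin{lemma}
\label{lem:uniform}
For every $\epsilon>0$ there is a $B$ such that, for every nonzero $p\in V$, all but at most $B$ integers $j$ satisfy $\dist(S^jp,\mathcal E)\le\epsilon\|S^jp\|$.
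\end{lemma}

\begin{proof}
Write $p=\sum_\lambda p_\lambda$, with $p_\lambda$ in the generalized eigenspace $U_\lambda$. Fix $0<\delta<1$. We discard two sets of integers, whose sizes are bounded independently of $p$.

First, let $|\lambda|>|\lambda'|$ with $p_\lambda,p_{\lambda'}\ne0$, and put $\varrho(j)=\|S^jp_\lambda\|/\|S^jp_{\lambda'}\|$. For $k\ge0$,
\[
\frac{\varrho(j+k)}{\varrho(j)}\ge\frac1{\|S^{-k}|_{U_\lambda}\|\,\|S^k|_{U_{\lambda'}}\|}.
\]
The right side is independent of $p$ and $j$ and tends to infinity with $k$. So the set of $j$ with $\delta\le\varrho(j)\le1/\delta$ has bounded diameter. Discard it for every such pair.

Second, for each $\lambda$ and each $1\le t\le e$, the value $\lambda^{-j}(S^jp_\lambda)(t)$ is a polynomial $h(j)$ of degree less than $e$. If $h\ne0$ and $j$ is at distance at least $\tau$ from all complex roots of $h$, factoring $h$ gives
\[
|h(j+1)-h(j)|\le\big((1+1/\tau)^e-1\big)|h(j)|.
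\]
Choose $\tau$ so that the factor on the right is at most $\delta$, and discard the integers within $\tau$ of a root of any of these nonzero polynomials.

For every remaining $j$ we have $\|(S/\lambda-I)S^jp_\lambda\|\le\delta\|S^jp_\lambda\|$. For a fixed linear map $A$, $\dist(v,\ker A)=O(\|Av\|)$. So each $S^jp_\lambda$ lies within $O(\delta)\|S^jp_\lambda\|$ of the eigenspace of $\lambda$. Let $\lambda_0$ maximize $\|S^jp_\lambda\|$. By the first step, each component with $|\lambda|\ne|\lambda_0|$ has norm at most $\delta\|S^jp_{\lambda_0}\|$. Also $\|S^jp_{\lambda_0}\|=O(\|S^jp\|)$, since the projections onto the $U_\lambda$ are fixed. Hence $\dist(S^jp,\mathcal E_{|\lambda_0|})=O(\delta)\|S^jp\|$, with a constant depending only on $V$. It remains to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
\emph{The bound on $w_L$.} If $\bK$ is not a mixture, then some entry $f$ is not, and $w_L(\bK)\ge w_L(f)$. Suppose that the bound fails, so that $2^{w_L(f)}/L\to0$ along a sequence of lengths. We show that $f$ is a mixture.

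For $L\ge3e$ in this sequence, put $l=w_L(f)$. Let $\mu_1,\dots,\mu_l\in\R^L_{\ge0}$ be the query coordinates of an optimal encoding, viewed as functions of position, and define
\[
\Pi_L=\{v\in V:v|_{[1,L]}\in\cone(\mu_1,\dots,\mu_l)\}.
\]
This cone contains $S^{-j}f$ for $1\le j\le L$, and its elements are nonnegative on $[1,L]$. Restriction to $[1,L]$ is injective on $V$. So $\Pi_L$ is a linear image of
\[
\Big\{a\in\R^l_{\ge0}:\sum_\alpha a_\alpha\mu_\alpha\in V|_{[1,L]}\Big\},
\]
which is the intersection of an orthant with a subspace. Each extreme ray of this intersection is determined by its set of zero coordinates. Hence $\Pi_L$ is generated by at most $2^l$ nonzero vectors.

Fix $\epsilon>0$ and take $B$ from Lemma~\ref{lem:uniform}. For large $L$ in the sequence, $2^lB<L/3-1$. So some integer $j\in[L/3,2L/3]$ is exceptional for none of the generators. We have $f\in S^j\Pi_L$. By Carath\'eodory's theorem,
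\[
f=\sum_{k=1}^ea_kf_k,\qquad a_k\ge0,
\]
where each $f_k$ is a shifted generator scaled to norm one. Each $f_k$ is within $\epsilon$ of $\mathcal E$ and is nonnegative on $[1-L/3,L/3]$. This interval contains $1,\dots,e$, so $\sum_ka_k=\|f\|$.

Let $\epsilon\to0$ and $L\to\infty$, and pass to a subsequence along which all $a_k$ and $f_k$ converge. In the limit, $f$ is a nonnegative combination of elements of $\mathcal E$ that are nonnegative on all of $\Z$. So $f$ is a mixture, a contradiction.

\smallskip
\emph{The bounds on $u_L$.} Let $l=u_L(\bK)$, which we may assume finite, and take an optimal encoding. The block matrix $\bM_i^\top\bN_j-\bK(i-j)$ has rank at most $l+d$ and vanishes for $i\ge j$. By Lemma~\ref{lem:tri},
\begin{align}
\label{eq:transfer}
w_\Lambda(\bK)\le l\qquad\text{for }\Lambda=\Big\lfloor\frac{L}{l+d+1}\Big\rfloor.
\end{align}
For (i), either $l\ge\log_2L$, or $\Lambda\ge\lfloor L/(\log_2L+d+1)\rfloor$. In the second case, Equation~\ref{eq:transfer} and the bound on $w_\Lambda$ give the claim.

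For (ii), Equation~\ref{eq:transfer} forces $\bK(t)\ge0$ for $|t|<\Lambda$. Hence $\Lambda\le t_0$, that is, $L/(l+d+1)<t_0+1$.
\end{proof}

\end{document}
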